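# Convergence of the Parameter Server Iterates for Every Robbins–Monro Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the convergence theorem of Li, Andersen, Smola and Yu for the delayed block proximal gradient method with communication filters. For tame non-convex, non-smooth objectives, we prove that bounded iterates converge almost surely to a single stationary point with learning rates $t^{-a}$, for every $a\in(1/2,1]$. This range is exact. Delays may grow, filter thresholds may decay much more slowly than $1/t$, and gradients need only be locally Lipschitz. The best earlier guarantees known to us for noisy methods on general tame objectives require $a>2/3$, even for smooth problems on one machine. The same proof gives convergence of the stochastic subgradient method on every locally Lipschitz tame function.

## 1 Introduction

Training on a cluster is often limited by the network. A parameter server reduces traffic in two ways, and each perturbs the optimization:

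- Workers use stale models and are not told about small changes of a weight. This biases the gradients.
- Workers send a random subset of their gradient entries. This adds noise that persists at a stationary point.

**Motivating Application.** As in Li et al. [1], $m$ workers solve

$$\underset{w\in\mathbb R^p}{\text{minimize}}\ F(w):=f(w)+h(w),\qquad f=\sum_{i=1}^m f_i, \tag{1}$$

where the $f_i$ are smooth and $h:\mathbb R^p\to\mathbb R$ is convex and block separable.

Theorem 2 of [1] asserts convergence to a stationary point in expectation. It assumes bounded delays, thresholds $O(1/t)$, global Lipschitz constants and an upper bound on the learning rate. Its proof aims only to show that successive differences of the iterates vanish. With random skipping, even that fails for constant learning rates (Section 5).

We determine the polynomial learning rates for which the iterates themselves converge. The table lists the closest results on this question.

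| Result | Objective | Gradients | Rates $t^{-a}$, $a\le 1$ |
|---|---|---|---|
| [8] | smooth, Łojasiewicz | noisy | $a>3/4$ |
| [9, 10] | smooth, Łojasiewicz | noisy | $a>2/3$ |
| [11] | composite, normal map update | noisy | $a>2/3$ |
| [12] | locally Lipschitz, tame | exact | $a=1$ |
| **Theorem 2** | composite, tame | noisy, delayed, filtered | $a>1/2$ |
| **Corollary 4** | locally Lipschitz, tame | noisy | $a>1/2$ |

**Outline:** Section 2 reviews earlier work. Section 3 introduces the objectives and errors that we allow. Section 4 states the results, and Section 5 shows that they are sharp. The main proofs are in Appendix A.

## 2 Background

**Related Work.** For descent methods, convergence of the whole sequence follows from the Kurdyka–Łojasiewicz inequality [2, 22]. Davis [3] extends this to delayed block proximal updates with exact gradients; see also [4]. Work on compression [5] and delayed variance reduction [6] bounds average gradient norms, which does not imply that the iterates converge.

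For noisy methods on tame functions, Davis et al. [7] show under the Robbins–Monro conditions that all cluster points are stationary. Uniqueness of the cluster point is proved in [8–11] for the narrower ranges in the table. Those papers need only a Łojasiewicz inequality and low noise moments, so they also cover some cases that we do not. Lai and Song [12] treat the deterministic subgradient method with steps of order $1/t$, using Lipschitz stratifications. Without tameness, subgradient sequences can oscillate forever [13].

Our proof borrows several ideas. Lipschitz vector fields on tame sets come from stratification theory [19]. We construct them with the selection theorem of Fefferman and Shvartsman [18] and integrate them by Young's subdivision argument [20]. The rescaling at a worst interval follows the pattern of [21]. The last-passage times in Lemma 9 come from the classical proof of Zygmund's monotonicity criterion.

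**The Parameter Server Architecture.** Servers hold $w^{(t)}$, which is divided into $k$ blocks. Worker $i$ holds $f_i$ and a copy $w_i^{(t)}$. Delays of at most $\tau_t$ and the significantly-modified filter give

$$\|w_i^{(t)}-w^{(t_i)}\|_\infty\le\delta_t\quad\text{for some } t_i\in[t-\tau_t,t], \tag{2}$$

where $\tau_t$ and $\delta_t$ are deterministic bounds. The random skip filter transmits each gradient entry with probability $q\in(0,1]$, using fresh independent coins.

## 3 Two Relaxations of the Analysis

### 3.1 Tame Objectives

Fix a polynomially bounded o-minimal structure on the real field [14], and call its definable sets and functions *tame*. Semialgebraic sets form one such structure. Globally subanalytic sets form another, which includes the restrictions of real analytic functions on $\mathbb R^p$ to balls. Tameness will take the place of global Lipschitz constants. We write $\partial F$ for the Clarke subdifferential, which equals $\nabla f+\partial h$ in (1).

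### 3.2 Diffusive Errors

Consider a recursion

$$x_{n+1}=x_n-\gamma_nA(x_n)g_n+e_n,\qquad g_n\in\partial F(x_n), \tag{3}$$

where $A$ is a locally Lipschitz field of symmetric positive definite matrices. We call the errors *diffusive with exponent $c$* if, for some $C$ and all large $N$,

$$\Big\|\sum_{n=j}^le_n\Big\|^2\le CN^{-c}\Big(N^{-c}+\sum_{n=j}^l\gamma_n\Big)\qquad\text{for }N\le j\le l\le 2N. \tag{4}$$

This deterministic condition will absorb the delays, the block order and both filters.

## 4 Delayed Block Proximal Gradient Method

**Algorithm.** Let $\mathrm{Prox}_\gamma^U(x)$ be the minimizer of $h(y)+\frac1{2\gamma}(y-x)^\top U(y-x)$. Iteration $t$ of the method of [1] has three steps.

1. The scheduler selects a block $b_t$.
2. Each worker pushes $\nabla_{b_t}f_i(w_i^{(t)})$ through the random skip filter. The sum of the received entries, divided by $q$, is $g^{(t)}$.
3. On block $b_t$ the servers set $w^{(t+1)}=\mathrm{Prox}_{\gamma_t}^{U_t}(w^{(t)}-\gamma_tU_t^{-1}g^{(t)})$, where $U_t$ is a positive diagonal matrix. Other blocks are unchanged.

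The block and the copies may depend on the past, but are fixed before the coins of iteration $t$ are drawn.

**Convergence Analysis.** We use the following assumption.

**Assumption 1 (Tameness and Full Passes)** *Each $\nabla f_i$ is locally Lipschitz, and $F$ is tame on every ball. Each pass $(n-1)k<t\le nk$ visits every block once, in any order.*

**Theorem 2** *Let Assumption 1 hold, and let $a\in(1/2,1]$ and $\rho\in(1-a,a]$. Let $\gamma_t$ be deterministic and nonincreasing with $\sum_t\gamma_t=\infty$, and suppose that*

$$\gamma_t=O(t^{-a}),\qquad\delta_t=O(t^{-\rho}),\qquad\tau_t=O(t^{a-\rho}). \tag{5}$$

*Suppose also that $\|U_t-U(w^{(t)})\|=O(t^{-\rho})$ on bounded runs, for a locally Lipschitz, positive diagonal $U(\cdot)$. Then almost surely, if the sequence $w^{(t)}$ is bounded, it converges to a point $w^*$ with $0\in\nabla f(w^*)+\partial h(w^*)$.*

The choice $\rho=a$ covers the bounded delays and $O(1/t)$ thresholds of [1]. For $\gamma_t=1/t$, any polynomially decaying threshold and any delay $O(t^{1-\epsilon})$ are allowed.

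The condition on $U_t$ holds for a constant matrix. It also holds when $U_t$ is the sum of positive, locally Lipschitz curvature estimates evaluated at the workers' copies.

Theorem 2 follows from a deterministic result that needs no smoothness.

**Theorem 3** *Let $F:\mathbb R^p\to\mathbb R$ be locally Lipschitz and tame on every ball. Let $0<\gamma_n=O(n^{-a})$ with $a\in(1/2,1]$ and $\sum_n\gamma_n=\infty$. Every bounded sequence satisfying (3) and (4) for some $c\in(1-a,a)$ converges to a point $x^*$ with $0\in\partial F(x^*)$.*

**Corollary 4** *Let $F$ and deterministic $\gamma_n$ be as in Theorem 3. Let $x_{n+1}=x_n-\gamma_n(g_n+\zeta_n)$ with $g_n\in\partial F(x_n)$. Suppose that the $\zeta_n$ are martingale differences with $\sup_n\mathbf E\|\zeta_n\|^r<\infty$ for every $r\ge2$. Then almost surely, if $x_n$ is bounded, it converges to a stationary point.*

The proofs are in Appendix A. Informally, noise keeps the gradient at size $\sqrt{\gamma_t}$. Arguments that bound the length of the averaged path therefore need $\sum_t\gamma_t^{3/2}<\infty$, that is, $a>2/3$. We bound displacement instead. Lemma 9 shows that a noisy path obeys the energy inequality of gradient flow over long intervals. The error is barely larger than that of a single step, because tameness prevents the errors from accumulating.

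## 5 Examples

**Applications.** Both objectives in [1] satisfy Assumption 1. The $\ell_1$-regularized logistic objective is an analytic function plus a piecewise linear one. Reconstruction ICA is semialgebraic. Its quartic loss has no global Lipschitz gradient, so it lies outside the assumption of [1].

**Constant Learning Rates.** Take $p=1$, $f_{1,2}(w)=\frac12(w\pm1)^2$, $h=0$, $U_t=1$, exact copies and $q<1$. With $\gamma_t=\gamma$, every step has conditional variance at least $2\gamma^2(1-q)/q$. Thus the steps do not vanish in mean square, however small $\gamma$ is. The gap in [1] is in Lemma 5, which takes the step outside an expectation although it depends on the coins.

**Sharpness.** Neither $a>1/2$ nor $\rho>1-a$ can be relaxed.

**Proposition 5** *Let $\gamma_t,\delta_t\le1$. There are semialgebraic instances with $p=1$, $m=2$, $U_t=1$ and no delay such that:*

*(i) if $q<1$ and $\sum_t\gamma_t^2=\infty$, the iterates with exact copies are bounded and almost surely do not converge;*

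*(ii) if $q=1$ and $\sum_t\gamma_t\delta_t=\infty$, some copies satisfying (2) produce bounded iterates that do not converge.*

**Proof.** (i) Take $f_1=w$, $f_2=-w$, $h=q^{-1}\max(|w|-1,0)$ and $w^{(1)}=0$. Then $w^{(t+1)}$ is the projection of $w^{(t)}-\gamma_tg^{(t)}$ onto $[-1,1]$. The terms $\gamma_tg^{(t)}$ are independent, symmetric and uniformly bounded, and their total variance is infinite. Hence their partial sums are almost surely unbounded in both directions.

A limit other than $-1$ would force $w^{(t+1)}\le w^{(t)}-\gamma_tg^{(t)}$ for all large $t$, which is impossible. By symmetry, a limit other than $1$ is also impossible.

(ii) Take $f_1=-f_2=w^2/2$ and $h=0$. Give worker 1 the copy $w^{(t)}\pm\delta_t$ and worker 2 the exact model. The steps are $\mp\gamma_t\delta_t$, so the signs can be chosen to cross $[0,1]$ back and forth forever. ■

## 6 Conclusion

On tame problems, learning rates $t^{-a}$ guarantee that bounded runs of the filtered, delayed block proximal method converge to a stationary point throughout the Robbins–Monro range $1/2<a\le1$. Relative to the statement in [1], we add tameness, boundedness, decaying rates, full passes and regularity of $U_t$. We weaken the conditions on smoothness, delays and thresholds, and we obtain almost sure convergence of the whole sequence.

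Our constants are not explicit. Square-summable rates at the boundary, such as $t^{-1/2}/\log t$, remain open.

## References

[1] M. Li, D. G. Andersen, A. Smola, and K. Yu. Communication efficient distributed machine learning with the parameter server. In *NIPS*, 2014.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.

[3] D. Davis. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526, 2016.

[4] L. Cannelli, F. Facchinei, V. Kungurtsev, and G. Scutari. Asynchronous parallel algorithms for nonconvex optimization. arXiv:1607.04818, 2016.

[5] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik. MARINA: Faster non-convex distributed learning with compression. In *ICML*, 2021.

[6] W. Jiang, D. Yu, and Z. Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.

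[7] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

[8] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.

[9] S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.

[10] J. Qiu, B. Ma, X. Li, and A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv preprint, 2024.

[11] A. Milzarek and J. Qiu. Convergence of a normal map-based Prox-SGD method under the KL inequality. arXiv preprint, 2023.

[12] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv preprint, 2025.

[13] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Math. Oper. Res.*, 2022.

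[14] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

[15] C. Miller. Exponentiation is hard to avoid. *Proc. AMS*, 1994.

[16] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.

[17] J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Math.*, 2004.

[18] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 2018.

[19] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 1985.

[20] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.

[21] L. Simon. Schauder estimates by scaling. *Calc. Var.*, 1997.

[22] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.

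## A Proof of Convergence

Fix a closed ball $B$, and let $F$ be Lipschitz and tame on a larger ball. After multiplying $A$ and dividing the learning rates by a constant, we may assume $A\preceq I$ on $B$. Fix a rational $\eta\in(0,1)$. Constants $C$ in the lemmas depend only on $F,B,A,\eta$.

We use five published facts.

**(T1) Basic o-minimality [14].** Sets defined by first-order formulas from tame data are tame; this includes the graph of $\partial F$. Tame families of nonempty sets have tame choice functions. In a tame family, functions of one variable are piecewise $C^1$ and monotone, with a bounded number of pieces. Every tame set is a finite union of $C^1$ cells. A cell in $\mathbb R^{p+1}$ is an embedded manifold, tamely diffeomorphic to some $(0,1)^d$. It is either a $C^1$ graph or an open band over a cell in $\mathbb R^p$.

**(T2) Power growth [15].** A tame function on $(0,1)$ either vanishes near $0$ or satisfies $\varphi(u)\sim c u^\beta$ as $u\downarrow0$, with $c\ne0$. In the second case $u\varphi'(u)/\varphi(u)\to\beta$.

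**(T3) Chain rule [7, 16].** For a tame curve $x(s)$, at all but finitely many $s$, we have $(F\circ x)'(s)=\langle g,x'(s)\rangle$ for every $g\in\partial F(x(s))$.

**(T4) Limits [17].** Every Hausdorff limit of members of a tame family of compact subsets of a cube is tame.

**(T5) Lipschitz selection [18].** Assign a nonempty compact convex set $\Gamma(x)\subset\mathbb R^p$ to each point of a metric space. If every subset of at most $2^p$ points has a $K$-Lipschitz selection of $\Gamma$, then the whole space has a $C_pK$-Lipschitz selection.

### A.1 Lipschitz Vector Fields

The first lemma is a Łojasiewicz inequality in which the direction of increase varies regularly.

**Lemma 6** *There are $\alpha,u_0\in(0,1)$ with the following property. For $0<u\le u_0$ and either sign, the slab $\{x\in B:u/2\le\pm F(x)\le2u\}$ carries a $Cu^{-\eta}$-Lipschitz field $v$ with*

$$\|v(x)\|\le u^\alpha,\qquad\langle v(x),g\rangle\ge u/4\quad\text{for all }g\in\partial F(x).$$

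**Proof.** Call $r$ feasible for $u$ if any $2^p$ points $x_j$ of the slab admit vectors $v_j$ with

$$\|v_j\|\le r,\qquad\min_{g\in\partial F(x_j)}\langle v_j,g\rangle\ge u/4,\qquad\|v_j-v_l\|\le u^{-\eta}\|x_j-x_l\|.$$

Let $r(u)$ be the infimum of the feasible $r\in(0,1]$, or $1$ if there is none. This function is tame.

Suppose that $r(u)\not\to0$. Then some $r_0>0$ is infeasible for all small $u$. Choose witnesses $x_j(u)$ tamely and put $v_j=\pm ux_j'(u)$, with the sign of the slab. We apply (T2) three times.

- Applied to the coordinates of $x_j-x_j(0+)$, it gives $v_j\to0$.
- Applied to the coordinates of $x_j-x_l$, it gives $\|v_j-v_l\|=O(\|x_j-x_l\|)$.
- Applied to $F\circ x_j$, whose exponent is $1$, it gives together with (T3) that $\langle v_j,g\rangle=(1+o(1))|F(x_j)|$ for all $g\in\partial F(x_j)$.

For small $u$ this contradicts the choice of witnesses. So $r(u)\to0$, and (T2) gives $r(u)<u^\alpha$ for some $\alpha\in(0,1)$ and all small $u$. Now apply (T5). ■

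A *rescaling* of $F$ is a function $G(\xi)=(F(x_0+R\xi)-F(x_0))/E$, with $x_0\in B$ and $R,E>0$. We consider it at points with $x_0+R\xi\in B$. Rescalings form a tame family.

Given rescalings $G_n$, we say that $(\dot x,\dot y)\in\mathbb R^p\times\mathbb R$ *lifts at* $z\in\mathbb R^{p+1}$ if the following holds. For every $\kappa>0$ there is $K$ such that, for all large $n$, the set $\{\xi:\|(\xi,G_n(\xi))-z\|\le1/K\}$ carries a $K$-Lipschitz field $v_n$ with

$$\|v_n(\xi)-\dot x\|\le\kappa,\qquad|\langle v_n(\xi),g\rangle-\dot y|\le\kappa\quad\text{for all }g\in\partial G_n(\xi). \tag{6}$$

**Lemma 7** *Let $\psi:(0,1)^d\to\mathbb R^{p+1}$ be tame and $C^1$, with $d\ge1$. Along a subsequence of $G_n$, all partial derivatives $\partial_i\psi(\omega)$ lift at $\psi(\omega)$, for every $\omega$ outside a countable union of tame sets of dimension less than $d$.*

**Proof.** By a diagonal argument it suffices to treat one index $i$, one tolerance $\kappa$ and one compact cube $Q\subset(0,1)^d$.

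Call $\omega\in Q$ *$(G,K,\kappa)$-bad* if there are $2^p$ points $\xi_j$, with repetitions allowed, such that:

- each $(\xi_j,G(\xi_j))$ lies within $1/K$ of $\psi(\omega)$;
- no $K$-Lipschitz field on these points satisfies (6) for $G$ and $(\dot x,\dot y)=\partial_i\psi(\omega)$.

The bad sets form a tame family and shrink as $K$ grows. Pass to a subsequence such that, for each positive integer $K$, the closures of the $(G_n,K,\kappa)$-bad sets have a Hausdorff limit $N_K$, possibly empty. The set $N=\bigcap_KN_K$ is empty or is itself a Hausdorff limit of members of the family. It is tame by (T4).

If $\omega\notin N$, then for some $K$ it is not bad for any large $n$. The constraints (6) define compact convex sets, so (T5) supplies $v_n$, after enlarging $K$. It remains to show that $\dim N<d$.

Otherwise $N$ contains a segment $\omega(s)$, traversed at unit speed in direction $i$. Fix an integer $K$. For large $n$, all points of the segment are uniformly close to $(G_n,2K,\kappa)$-bad points. By uniform continuity of $\psi$ and $\partial_i\psi$ on $Q$, the entire segment is then $(G_n,K,\kappa/2)$-bad.

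Thus for every real $K\ge1$, some rescaling $G^K$ makes the entire segment $(G^K,K,\kappa/2)$-bad. Choose $G^K$ and the witnesses $\xi_j(K,s)$ tamely. We show that the vectors $\partial_s\xi_j$ form an admissible field for some $K$ and $s$.

Put $z_j=(\xi_j,G^K(\xi_j))$. Each coordinate of $z_j-\psi(\omega(s))$ is bounded by $1/K$ and has a bounded number of monotone pieces. Its derivative therefore has $L^1$ norm $O(1/K)$. By Markov's inequality and (T3), the vectors $\partial_s\xi_j$ satisfy (6) with tolerance $\kappa/2$, outside a set of $s$ of measure $O(1/K)$.

Next let $\varphi(K,s)$ be a coordinate of $\xi_j-\xi_l$. We claim that the measure of $\{s:|\partial_s\varphi|>K|\varphi|\}$ tends to zero. Suppose not. Zeros of $\varphi$ in this set are isolated. By (T1), for all large $K$ the set then contains a closed interval of fixed length $\ell>0$ on which $\varphi$ is $C^1$ and nonzero. Choose its endpoints tamely. The ratio of the larger to the smaller endpoint value of $|\varphi|$ is a tame function of $K$ that is at least $e^{K\ell}$. This contradicts (T2) and proves the claim.

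For large $K$, some $s$ avoids all these exceptional sets. There $\xi_j\mapsto\partial_s\xi_j$ is $K$-Lipschitz and satisfies (6) with tolerance $\kappa/2$, which contradicts badness. ■

### A.2 An Energy Inequality for Noisy Paths

For $\nu>0$, a *$\nu$-path* is a pair of right-continuous step functions $x(s)\in B$ and $g(s)\in\partial F(x(s))$ on a compact interval, such that

$$\Big\|x(t)-x(s)+\int_s^tA(x)g\Big\|^2\le\nu(\nu+t-s)\qquad\text{for all }s<t. \tag{7}$$

We write $\Delta x$ and $\Delta F$ for the increments of $x$ and $F\circ x$ over an interval. Since $g$ is bounded,

$$\|\Delta x\|+|\Delta F|\le C(\nu+t-s). \tag{8}$$

Define the *energy defect*

$$D(s,t)=\frac{\|x(t)-x(s)\|^2}{2(t-s)}+F(x(t))-F(x(s)).$$

Control of $D$ on subintervals lets us integrate Lipschitz fields along the path.

**Lemma 8** *Take a $\nu$-path on $[s,t]$, with $\ell=t-s\ge\nu$, and let $\theta\ge\nu^{1-\eta}\ell^\eta$. Suppose that $D\le\theta(\ell'/\ell)^\eta$ on every subinterval of length $\ell'\ge\nu$. If $v$ is $K$-Lipschitz and bounded by $r$ on the range of $x$, then*

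$$\Big|\int_s^t\langle v(x),g\rangle+\big\langle A(x(s))^{-1}v(x(s)),\Delta x\big\rangle\Big|\le Cr\sqrt{\nu\ell}+C(K+r)\,\ell\,(\theta+|\Delta F|). \tag{9}$$

**Proof.** The field $V=A^{-1}v$ is $C(K+r)$-Lipschitz, and $\langle v,g\rangle=\langle V,Ag\rangle$. Choose $J\ge0$ with $\nu\le2^{-J}\ell<2\nu$. For $i\le J$, divide $[s,t]$ into $2^i$ equal intervals $I$ and put

$$P_I=\int_IA(x)g,\qquad S_i=\sum_I\langle V(x(\min I)),P_I\rangle.$$

Summing the hypothesis over these intervals gives

$$\sum_I\|\Delta_Ix\|^2\le2\ell\,2^{-i\eta}(\theta+|\Delta F|).$$

By (7), $\sum_I\|P_I\|^2\le2\sum_I\|\Delta_Ix\|^2+4\nu\ell$. Also $\nu\le\theta(\nu/\ell)^\eta\le\theta2^{-i\eta}$. So $\sum_I\|P_I\|^2$ obeys the same bound up to a constant.

The difference $S_i-S_{i-1}$ is a sum over pairs of sibling intervals. Each term pairs the increment of $V(x)$ over the left sibling with $P_I$ for the right sibling. Cauchy–Schwarz gives

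$$|S_i-S_{i-1}|\le C(K+r)\,\ell\,2^{-i\eta}(\theta+|\Delta F|),$$

and these bounds form a geometric series.

By (8), $S_J$ differs from $\int\langle v,g\rangle$ by at most $C(K+r)\nu\ell\le C(K+r)\theta\ell$. By (7), $|S_0+\langle V(x(s)),\Delta x\rangle|\le Cr\sqrt{\nu\ell}$. Adding the estimates proves (9). ■

The next lemma is the core of the proof. Here $\operatorname{osc}$ denotes the maximum minus the minimum.

**Lemma 9** *Every $\nu$-path on $[s,t]$ with $\ell=t-s\ge\nu$ and $\ell\cdot\operatorname{osc}(F\circ x)\le1$ satisfies*

$$D(s,t)\le C\nu^{1-\eta}\ell^\eta.$$

**Proof.** *Step 1: rescale a worst interval.* Suppose that the lemma fails. On any one path, the ratio $D/(\nu^{1-\eta}\ell'^{\,\eta})$ is bounded over subintervals of length $\ell'\ge\nu$. Restrict each counterexample to a subinterval attaining at least half of this supremum.

We obtain $\nu_n$-paths $x_n$ on $[0,\ell_n]$ for which $D_n=D(0,\ell_n)$ satisfies

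$$\frac{D_n}{\nu_n^{1-\eta}\ell_n^\eta}\to\infty,\qquad D\le2D_n(\ell'/\ell_n)^\eta\ \text{ on subintervals of length }\ell'\ge\nu_n. \tag{10}$$

By (8), $D_n\le C\ell_n$, so $\nu_n/\ell_n\to0$. Put $E_n=D_n+|\Delta F|$ and $R_n=\sqrt{\ell_nE_n}$, with the increment taken over $[0,\ell_n]$. Then $\nu_n/E_n\to0$ and $R_n^2\le\frac12(\operatorname{diam}B)^2+2$.

Let $G_n$ be the rescaling with parameters $x_n(0),R_n,E_n$. For $t\in[0,1]$ define

$$X_n(t)=\frac{x_n(\ell_nt)-x_n(0)}{R_n},\qquad Y_n(t)=G_n(X_n(t)).$$

On an interval of length $\Delta t\ge\nu_n/\ell_n$, (10) gives

$$\frac{\|\Delta X_n\|^2}{2\Delta t}+\Delta Y_n\le2(\Delta t)^\eta.$$

On shorter intervals both increments are $o(1)$ by (8). Since $Y_n(0)=0$ and $|Y_n(1)|\le1$, we have uniformly

$$|Y_n|\le3+o(1),\qquad\Delta Y_n\le2(\Delta t)^\eta+o(1),\qquad\|\Delta X_n\|\le4\sqrt{\Delta t}+o(1). \tag{11}$$

Along a subsequence, $X_n$ converges uniformly to a continuous $X$.

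We may also assume that $Y_n$ converges pointwise, as in Helly's theorem. First extract convergence on the rationals. The one-sided bound in (11) gives the limit one-sided limits everywhere, and these agree outside a countable set. Where they agree, (11) forces $Y_n$ to converge. A further diagonal extraction handles the countable set. The limit $Y$ satisfies $\Delta Y\le2(\Delta t)^\eta$ and has at most countably many discontinuities.

*Step 2: find uncountably many times that violate descent.* The number $\bar D=\frac12\|X(1)\|^2+Y(1)$ is the limit of $D_n/E_n$. So $\bar D\ge0$ and $\bar D+|Y(1)|=1$. Hence $\bar D$ and $X(1)$ cannot both vanish, and we can choose $c_0$ with

$$0<c_0<\bar D+\tfrac12\|X(1)\|^2=\|X(1)\|^2+Y(1).$$

Define

$$H(t)=Y(t)+2\langle X(1),X(t)\rangle-(\|X(1)\|^2+c_0)\,t.$$

Then $H(0)=0<H(1)$. Moreover, for $s<t$, the increment $H(t)-H(s)$ is bounded above by a function of $t-s$ that tends to zero with $t-s$.

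For $y\in(0,H(1))$, let $t_y=\sup\{t:H(t)\le y\}$. The upper bound on increments gives $H(t_y)=y$, so $t_y$ is strictly increasing in $y$. Let $S$ be the uncountable set of those $t_y$ at which $Y$ is continuous.

Since $2\langle X(1),\Delta X\rangle-\|X(1)\|^2\Delta t\le\|\Delta X\|^2/\Delta t$, every interval with both endpoints in $S$ satisfies

$$\|\Delta X\|^2+\Delta Y\,\Delta t\ge c_0(\Delta t)^2. \tag{12}$$

In particular, $Z=(X,Y)$ is injective on $S$.

*Step 3: choose a generic time.* Take a tame set $M\subset\mathbb R^{p+1}$ of least dimension $d$ that contains uncountably many points of $Z(S)$. Then $d\ge1$. By (T1) we may assume that $M$ is a cell, parametrized by a tame diffeomorphism $\psi$.

Apply Lemma 7. By minimality of $d$, the images of its exceptional sets contain only countably many points of $Z(S)$. Also, only countably many points of a subset of $\mathbb R$ are isolated from the right. Hence there is $t_0\in S$ such that:

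- $z_0=Z(t_0)$ lies in $M$, and a basis of the tangent space $T_{z_0}M$ lifts at $z_0$;
- there are $t_j\downarrow t_0$ in $S$ with $Z(t_j)\in M$.

Pass to a subsequence along which $A(x_n(\ell_nt_0))\to A_0$.

*Step 4: integrate the lifts.* Let $(\dot x,\dot y)$ be one of the basis vectors. Fix $\kappa\in(0,1)$, and take $K$ and $v_n$ from (6). By (11) and continuity of $Y$ at $t_0$, if $t>t_0$ is close enough to $t_0$, then $(X_n,Y_n)$ stays within $1/K$ of $z_0$ on $[t_0,t]$ for all large $n$.

Write $\Delta t=t-t_0$. Apply Lemma 8 on $[\ell_nt_0,\ell_nt]$ with

$$v(x)=R_nv_n\big((x-x_n(0))/R_n\big),\qquad\theta=2E_n(\Delta t)^\eta.$$

Its hypotheses hold by (10). The field is $K$-Lipschitz and has size $O(R_n)=O(1)$. By (6), it satisfies $|\langle v,g\rangle/E_n-\dot y|\le\kappa$.

Divide (9) by $R_n^2=\ell_nE_n$. The first term on the right becomes $O(\sqrt{\nu_n/E_n})$. Letting $n\to\infty$ gives

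$$|\dot y\,\Delta t+\langle A_0^{-1}\dot x,\Delta X\rangle|\le C\kappa(\Delta t+\|\Delta X\|)+C'\Delta t\,\big((\Delta t)^\eta+|\Delta Y|\big),$$

where $C'$ does not depend on $t$. The last term is $o(\Delta t)$ as $t\downarrow t_0$.

Along a subsequence of the $t_j$, the normalized increments $(\Delta X,\Delta t)/\|(\Delta X,\Delta t)\|$ converge to a unit vector $(e,\sigma)$ with $\sigma\ge0$. Since $\kappa$ is arbitrary, linearity gives

$$\dot y\,\sigma+\langle A_0^{-1}\dot x,e\rangle=0\qquad\text{for all }(\dot x,\dot y)\in T_{z_0}M. \tag{13}$$

*Step 5: conclude.* The vector $e$ is tangent to the base cell of $M$, so $(e,\beta)\in T_{z_0}M$ for some $\beta$. By (13) and $A_0\preceq I$,

$$\beta\sigma=-\langle A_0^{-1}e,e\rangle\le-\|e\|^2. \tag{14}$$

If $\sigma=0$ then $e=0$, which is impossible for a unit vector. So $\sigma>0$.

If $M$ were a band, $(0,1)$ would be tangent to it, and (13) would give $\sigma=0$. Thus $M$ is a $C^1$ graph, and $\Delta Y/\|(\Delta X,\Delta t)\|\to\beta$. Now (12) gives $\|e\|^2+\beta\sigma\ge c_0\sigma^2>0$, which contradicts (14). ■

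### A.3 Bounding the Displacement

Take $\alpha$ from Lemma 6 and put $\Phi(y)=\operatorname{sign}(y)|y|^\alpha$. For $T\ge\nu$, define

$$\theta=C_1\nu^{1-\eta}T^\eta,\qquad u_*=\theta^{1/(1+2\eta)}.$$

Here $C_1\ge1$ exceeds the constant of Lemma 9. By (8), we can also take it so large that $\|\Delta x\|+|\Delta F|\le\theta$ on intervals shorter than $\nu$. In particular, jumps of $F\circ x$ are at most $\theta$.

**Lemma 10** *Decrease $u_0$ if necessary, and suppose that $u_*$ and $Tu_*$ are below a small constant. Every $\nu$-path on $[s,t]$ with $t-s\le T$ and $|F\circ x|\le u_0$ satisfies*

$$\|x(t)-x(s)\|\le C_2\big[\Phi(F(x(s)))-\Phi(F(x(t)))\big]+C\big(u_*^\alpha+\sqrt{Tu_*}\big),$$

*where $C_2>0$ is a fixed constant.*

**Proof.** Fix a small constant $c_1\le1/4$, and assume that $u_*^\eta<c_1$. Call a subinterval a *window at level $u$* if $|F|=u\ge u_*$ at its left endpoint and $F$ stays within $2c_1u^{1+\eta}$ of its initial value. On a window, the path lies in a slab of Lemma 6, and $\theta<c_1u^{1+\eta}$.

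Put $W=2\theta-\Delta F$. We claim that every window satisfies

$$\Delta F\le\theta,\qquad\|\Delta x\|\le Cu^{\alpha-1}W. \tag{15}$$

For length $\ell<\nu$ this follows from the choice of $C_1$.

Suppose that $\nu\le\ell\le1/u$. Lemma 9 applies to the window and to its subintervals of length at least $\nu$. It gives $\Delta F\le\theta$, so $W\ge\theta\ge\nu$. It also gives $\|\Delta x\|\le\sqrt{2\ell W}$. Lemma 8 with the field of Lemma 6 then yields

$$u\ell/4\le Cu^\alpha\sqrt{\ell W}+Cu^{-\eta}\ell\cdot3c_1u^{1+\eta}.$$

For small $c_1$ the last term is at most $u\ell/8$. Hence $\sqrt\ell\le Cu^{\alpha-1}\sqrt W$, which proves (15).

Since $W\le u$, we also get $\ell\le Cu^{2\alpha-1}<1/u$ when $u_0$ is small. An initial part of a window is a window, so no window has length $1/u$ or more. This proves the claim in all cases.

Now cut $[s,t]$ into pieces from left to right, ending the last piece at $t$.

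*If a piece starts with $|F|=u\ge u_*$,* stop it when $F$ first changes by at least $c_1u^{1+\eta}$. Jumps are at most $\theta$, so the piece is a window. If the stopping condition is met, (15) shows that $F$ has decreased, and by more than $\theta$. As $\Phi'$ is comparable to $u^{\alpha-1}$ on the slab, $\|\Delta x\|$ is at most $C_2$ times the decrease of $\Phi\circ F$. An unfinished last piece obeys the same bound with an additional error $Cu^{\alpha-1}\theta\le Cu_*^\alpha$.

*If a piece starts with $|F|<u_*$,* stop it when $|F|\ge2u_*$ first holds. Its oscillation is at most $6u_*$. Lemma 9, or (8) for a piece shorter than $\nu$, gives $\|\Delta x\|\le C\sqrt{Tu_*}$ and $\Delta F\le\theta<u_*$. So the stopping condition can be met only with $F\le-2u_*$. Completed pieces of the first kind decrease $F$, so the second kind occurs at most once. On it, $\Phi\circ F$ changes by at most $Cu_*^\alpha$.

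Summing over the finitely many pieces proves the lemma. ■

### A.4 Proofs of the Main Results

**Proof of Theorem 3.** Let $B$ contain the sequence, and subtract a constant from $F$ so that $\liminf_nF(x_n)=0$. Hold $(x_n,g_n)$ for a time $\gamma_n$. By (3) and (4), the indices $N\le n\le2N$ then form a $\nu$-path of duration at most $T$, where

$$\nu=CN^{-c},\qquad T=CN^{1-a}.$$

Partial steps at the ends of an interval contribute $O(N^{-a})$, which is absorbed because $c<a$.

As $\eta\to0$, the decay exponent of $u_*$ in $N$ tends to $c>1-a$. Fix $\eta$ so small that $u_*$ and $Tu_*$ both decay polynomially. The error in Lemma 10 is then $O(N^{-\beta})$ for some $\beta>0$.

Sum Lemma 10 over the ranges $[2^jN,2^{j+1}N]$. For large $N$, as long as $|F|\le u_0$ on $x_N,\dots,x_n$, we get

$$\|x_n-x_N\|+C_2\Phi(F(x_n))\le C_2\Phi(F(x_N))+CN^{-\beta}. \tag{16}$$

Let $N\to\infty$ along indices with $F(x_N)\to0$. For large such $N$, we have $F(x_n)>-u_0$ for all $n\ge N$. Moreover (16) gives $F(x_n)\le u_0/2$, and the steps tend to zero, so $F(x_{n+1})\le u_0$. By induction, (16) holds for all $n\ge N$.

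Since $\inf_{n\ge N}F(x_n)\to0$, it follows that $\sup_{n\ge N}\|x_n-x_N\|\to0$ along these $N$. So $x_n$ converges to some $x^*$.

Summing (4) over dyadic ranges shows that the partial sums of $e_n$ are bounded, because $c>1-a$. By (3), so are the partial sums of $\gamma_nA(x_n)g_n$. Since $\sum_n\gamma_n=\infty$, the $\gamma$-weighted averages of $A(x_n)g_n$ tend to zero. By upper semicontinuity of $\partial F$, these averages also approach the compact convex set $A(x^*)\partial F(x^*)$. Hence $0\in\partial F(x^*)$. ■

**Proof of Corollary 4.** The Burkholder and Minkowski inequalities give

$$\mathbf E\Big\|\sum_{n=j}^l\gamma_n\zeta_n\Big\|^r\le C_r\Big(\sum_{n=j}^l\gamma_n^2\Big)^{r/2}.$$

Fix $\epsilon>0$ and take $r$ large. Apply Markov's inequality, a union bound over the $O(N^2)$ pairs $j\le l$ in $[N,2N]$, and the Borel–Cantelli lemma. Almost surely, for all large $N$ and all such pairs,

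$$\Big\|\sum_{n=j}^l\gamma_n\zeta_n\Big\|^2\le N^\epsilon\sum_{n=j}^l\gamma_n^2\le CN^{\epsilon-a}\sum_{n=j}^l\gamma_n. \tag{17}$$

Thus (4) holds for every $c<a$, and Theorem 3 applies with $A=I$. ■

**Proof of Theorem 2.** It suffices to work on the event $\sup_t\|w^{(t)}\|\le R$, for each integer $R$. Put $A=U^{-1}$ and pad block vectors with zeros. The optimality condition of the proximal step is

$$w^{(t+1)}-w^{(t)}=-\gamma_tU_t^{-1}(g^{(t)}+h'_t), \tag{18}$$

where $h'_t$ is a subgradient of the $b_t$-component of $h$ at $w^{(t+1)}$. The quantities $g^{(t)}$, $h'_t$ and $U_t^{-1}$ are bounded, so each step is $O(\gamma_t)$. Since $\tau_t=o(t)$, (2) and (5) give $\|w_i^{(t)}-w^{(t)}\|=O(t^{-\rho})$.

Let $x_n=w^{(nk+1)}$ be the model after pass $n$, and put $\bar\gamma_n=\gamma_{nk}$. Each block is updated once in the pass, and $h$ is block separable. Therefore

$$g_n:=\nabla f(x_n)+\sum_{t\in\text{pass }n}h'_t\ \in\ \partial F(x_n).$$

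Let $\zeta_t=A(w^{(t)})\big(g^{(t)}-\sum_i\nabla_{b_t}f_i(w_i^{(t)})\big)$, set to zero once an iterate up to time $t$ has norm greater than $R$. These are uniformly bounded martingale differences. Summing (18) over a pass gives

$$x_n-x_{n-1}=-\bar\gamma_nA(x_n)g_n-\sum_{t\in\text{pass }n}\gamma_t\zeta_t+O(\bar\gamma_nn^{-\rho})+O(\bar\gamma_{n-1}-\bar\gamma_n).$$

To put this in the form (3), shift the index of the first term on the right from $n$ to $n-1$. We now bound the resulting errors over a range of passes in $[N,2N]$. Let $\Sigma$ be the sum of $\bar\gamma_n$ over the range, so that $\Sigma=O(N^{1-a})$.

- The index shift and the last term telescope, and contribute $O(N^{-a})$.
- The bias has squared norm $O(N^{-2\rho}\Sigma^2)=O(N^{-(a+2\rho-1)}\Sigma)$.
- By the argument for (17), the martingale term almost surely has squared norm $O(N^{\epsilon-a}(\Sigma+N^{-a}))$ for every $\epsilon>0$.

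Hence (4) holds for every $c<\min(a,\,a+2\rho-1)$. This minimum exceeds $1-a$, because $a>1/2$ and $\rho>1-a$. By Theorem 3, $x_n$ converges to a stationary point. The steps within a pass tend to zero, so $w^{(t)}$ has the same limit. ■
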